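# How Fast Can the Batch-Size Grow for Free? Exact Oracle Complexity in Linearly Convergent Distributed Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch-sizes $\lceil q^{-2k}\rceil$ allow a network to solve a smooth strongly convex stochastic problem at the linear rate $q^k$. We ask for which $q$ this speed is free, meaning that the minimax mean-squared error equals, constant included, that of averaging all samples able to reach the output agent. For condition number $\kappa$, we show that the boundary on any fixed connected graph is $1-q^2=4/(\kappa\Lambda_0)+\mathcal O(\kappa^{-2})$, where $\Lambda_0$ is an explicit function of the graph distances. Without communication delays it is exactly $q^2=(\kappa-1)/(\kappa+1)$. A constant-stepsize algorithm attains the statistical limit for slower growth, and for faster growth no method does, accelerated or not. On quadratic costs the free range is much wider, with $1-q$ of order $\kappa^{-1/2}$. When the Hessians coincide or communication is instantaneous, we obtain their minimax constant in closed form for every $q$.

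## I. Introduction

In networked estimation and learning, agents minimize an average of local costs whose gradients can only be sampled. Geometrically growing batches are a standard way to obtain linear convergence from such samples [1], [2]. Lei, Yi, Chen and Hong [3] combined the schedule $N(k)=\lceil q^{-2k}\rceil$ with gradient tracking and reached accuracy $\epsilon$ with $\mathcal O(\ln(1/\epsilon))$ rounds and $\mathcal O(1/\epsilon^2)$ samples. They concluded that the saving in communication needs no additional sampling.

That conclusion concerns the order in $\epsilon$. Decreasing $q$ saves rounds, but the constant in their bound diverges as $q$ approaches the contraction factor of the algorithm. This paper asks when the conclusion holds *exactly* for the best possible method, and what faster growth costs. Our contributions are the following.

- Under the assumptions of [3], a constant-stepsize algorithm attains the exact asymptotic minimax error on every connected graph, provided $1-q^2$ is below an explicit threshold of order $1/\kappa$ (Theorem 1).
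- Above a second threshold, every method loses a factor strictly larger than one (Theorem 2). The two thresholds are equal when there is no delay. On any fixed graph their ratio is $1+\mathcal O(1/\kappa)$.
- For quadratic costs with a common Hessian, or without delay, the loss factor has a closed form (Theorem 3). For large $\kappa$ it equals one until $1-q$ reaches $1/\sqrt2$ of the value at which it becomes infinite. On every graph, the free range for quadratics has order $\kappa^{-1/2}$.

*Literature review.* Pasupathy et al. [4] characterized the sampling rates that preserve the order $1/\epsilon^2$ for a given recursion. The closest work is that of Lei and Shanbhag [5], who computed the limiting covariances of gradient, Nesterov and heavy-ball methods with geometric batches. Shen and Li [6] obtained exact minimax values for averaging and batching on quadratics when the SGD update is prescribed. These results concern particular recursions. For networks, [7]–[9] give bounds that are optimal up to constant or logarithmic factors. Averaging attains the optimal constant [10], but with a sublinear rate. For noiseless problems, the optimal rates on quadratics [11] and on general costs [12] differ only by a constant factor in the number of iterations.

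The present results optimize over all methods for a given batch schedule and retain the constant. At this precision, the two classes of costs have free ranges that differ by a factor of order $\sqrt\kappa$. We borrow pipelined dual averaging on a tree from [13], random rotations from [8], tridiagonal instances from the theory in [11], and smoothed maxima from [14]. Noise spread over many coordinates is also used in [6]. To our knowledge, the instance in Theorem 2, where the sampling noise conceals a piece of the cost, and the extremal formula in Lemma 2 are new.

Section II gives the model and the algorithm, and Section III the main results. Section IV evaluates the formulas, and Section V concludes. The lemmas are proved in the Appendix.

*Notations.* We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\operatorname{av}(c)=\frac1n\sum_jc_j$ for an average over agents. Products inside $\operatorname{av}$ are taken agent by agent. Throughout,
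$$\theta=q^2,\quad\delta=1-q^2,\quad\kappa=\frac L\eta,\quad M=\kappa-1,\quad\omega=\frac{\kappa-1}{\kappa+1},\quad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

## II. Problem Statement and Algorithm Design

### A. Problem Formulation

Agents $1,\dots,n$ seek the minimizer $x^*$ of $F=\frac1n\sum_jf_j$, where $f_j(x)=\mathbb E[h_j(x,\xi_j)]$. An arbitrary fixed agent $o$ reports the answer.

**Assumption 1.** The graph is undirected and connected, with distances $d_{ij}$. We also allow $d_{ij}\equiv0$, which models instantaneous communication. Put $d_j=d_{oj}$, $D=\max_jd_j$ and $\tau_j=2d_j+1$.

**Assumption 2.** Each $f_j$ is $\eta$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_j(0)\|\le G$. Here $L>\eta>0$ and $G>0$.

**Assumption 3.** Samples are independent. At every $x$, the sampled gradient $\nabla h_j(x,\xi_j)$ has mean $\nabla f_j(x)$ and variance at most $\nu^2$, where $\nu>0$.

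An *instance* is a choice of costs and sampling laws satisfying these assumptions, in any finite dimension.

Fix $q\in(0,1)$. In round $t=0,1,\dots$, each agent draws $N(t)=\lceil q^{-2t}\rceil$ sampled gradients, possibly at different points. Let $j(a)$ and $t(a)$ be the agent and the round of a sample $a$. Sampling takes one round and so does each hop. Thus $a$ is available when the query for $b$ is chosen, written $a\prec b$, if
$$t(a)+1+d_{j(a)j(b)}\le t(b).$$
Information travels at exactly this speed in the algorithm of [3]. After $K$ rounds, agent $o$ can use the samples in
$$\mathcal A_K=\{a:\ t(a)+1+d_{j(a)}\le K\}.$$
The relation $\prec$ is transitive, and $a\prec b\in\mathcal A_k$ implies $a\in\mathcal A_{k-1}$.

A *method* chooses its queries and its output $\hat x$ as measurable functions of the available sampled gradients and a shared random seed. It may know $K$, the graph and all constants, and its messages are unrestricted. We require only that its queries have second moments bounded uniformly over instances. The bound may depend on $K$ in any way. The minimax error is
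$$R(K)=\inf_{\text{methods}}\ \sup_{\text{instances}}\mathbb E\|\hat x-x^*\|^2 .$$
Define $R_{\rm quad}(K)$ likewise for quadratic costs, and $R_{\rm com}(K)$ for quadratic costs with a common unknown Hessian.

Agent $j$ contributes $T_j(K)=\sum_{t<K-d_j}N(t)$ samples to $\mathcal A_K$. If every Hessian were $\eta I$, averaging them would give the error
$$B(K)=\frac{\nu^2}{\eta^2n^2}\sum_j\frac1{T_j(K)}\sim\frac{\nu^2\delta\,\theta^{K-1}}{\eta^2n}\operatorname{av}(\theta^{-d}).\tag{1}$$
We will see that $R(K)\ge(1-o(1))B(K)$. We call $q$ **free** if $R(K)/B(K)\to1$ as $K\to\infty$.

### B. A Pipelined Averaging Algorithm with Growing Batches

Fix a shortest-path tree rooted at $o$. Let $\tilde g_j(k)$ be the mean of agent $j$'s $N(k)$ sampled gradients at $x_j(k)$.

> **Algorithm 1**
>
> *Initialization:* $x_j(0)=y_j(0)=0$ for all $j$.
>
> *Round $k$:* each agent sends $x_j(k)$ to its children and $y_j(k)$ to its parent, and sets
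> $$y_j(k+1)=\tilde g_j(k)-\eta x_j(k)+\sum_{i\text{ child of }j}y_i(k).$$
> For $j\ne o$, set $x_j(k+1)=x_{\text{parent}(j)}(k)$. The root sets $x_o(k+1)=0$ if $k<D$, and otherwise
> $$x_o(k+1)=\theta x_o(k)-\frac{\delta}{n\eta}\,y_o(k+1).$$

Write $z(k)=x_o(k)$, with $z(k)=0$ for $k\le D$. Then $x_j(k)=z(k-d_j)$, and for $k\ge D$,
$$z(k+1)=\theta z(k)-\frac{\delta}{n\eta}\sum_j\big[\tilde g_j(k-d_j)-\eta z(k-2d_j)\big].\tag{2}$$
If $d\equiv0$ we take (2) as the definition, which is mini-batch SGD with stepsize $\delta/\eta$. The architecture is that of [13]. Tying the stepsize to $q$ gives all samples of an agent asymptotically equal weight.

## III. Convergence Analysis

By rescaling, we take $\eta=\nu=1$ in the lemmas and proofs. Then $\varphi_j=f_j-\frac12\|\cdot\|^2$ is convex with an $M$-Lipschitz gradient, and $x^*=-\frac1n\sum_j\nabla\varphi_j(x^*)$.

### A. Preliminary Lemmas

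Fix $K$ and let $T=|\mathcal A_K|$. Our lower bounds use mutually orthogonal coordinate subspaces $V_1,\dots,V_n$, each of dimension $T^3$. The noise is additive, and the noise $\xi_a$ of sample $a$ is uniform on the signed coordinate vectors of $V_{j(a)}$. Call the noise *generic* if the samples in $\mathcal A_K$ use distinct coordinates. This has probability at least $1-1/T$.

A *span trajectory* is a family $(y_b,g_b)_{b\in\mathcal A_K}$ with
$$y_b\in\operatorname{span}\{g_a:a\prec b\},\qquad g_b=\nabla\varphi_{j(b)}(y_b)+\xi_b .$$

**Lemma 1.** *Consider an instance with this noise. Suppose that, for all generic noise and all span trajectories, the vectors $g_b$ are linearly independent and their span has squared distance at least $\Delta$ from $x^*$. Then $R(K)\ge(1-1/T)\Delta$. If the costs are quadratic with a common Hessian, the same bound holds for $R_{\rm com}(K)$.*

Let $p_1,\dots,p_n$ be orthonormal vectors orthogonal to all $V_j$, and put $X_k=\operatorname{span}\{Gp_{j(a)}+\xi_a:a\in\mathcal A_k\}$. For generic noise and $k\le K$, minimizing separately over each agent's coefficients gives
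$$\operatorname{dist}^2\big(G\operatorname{av}(p),X_k\big)=\frac1{n^2}\sum_j\frac1{T_j(k)+G^{-2}}.\tag{3}$$
Lemma 1 with $\varphi_j(x)=Gp_j^Tx$ therefore yields $R(K)\ge(1-o(1))B(K)$.

The next two lemmas serve the quadratic case. Define
$$W(q)=\begin{cases}q^{-2},&\omega\le q<1,\\[1mm]\dfrac{4\kappa}{(\kappa-1)\,[(1+q)^2-\kappa(1-q)^2]},&\rho<q\le\omega,\end{cases}$$
where the two expressions agree at $q=\omega$, and
$$P(q)=\max_{1/\kappa\le x\le1}\Big\{x^2+W(q)(1-x)\Big(x-\frac1\kappa\Big)\Big\}.\tag{4}$$
Set $P(q)=\infty$ for $q\le\rho$. For $q>\rho$, maximizing the concave quadratic gives
$$P(q)=\begin{cases}1,&W\le2\kappa/(\kappa-1),\\[1mm]\dfrac{(\kappa+1)^2W^2}{4\kappa^2(W-1)}-\dfrac W\kappa,&\text{otherwise.}\end{cases}$$

**Lemma 2.** *Let $J$ be a symmetric tridiagonal matrix, finite or semi-infinite, with $I\preceq J\preceq\kappa I$. Let $x=J^{-1}e_0$, where $e_0$ is the first coordinate vector. Then $\sum_{l\ge0}q^{-2l}x_l^2\le P(q)$, and the supremum of this sum over finite $J$ equals $P(q)$.*

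**Lemma 3.** *Let $\tau\ge1$ be an integer with $q^\tau>\rho$, and let $\varepsilon>0$. There are polynomials $\pi_i$ with $\deg\pi_i\le i/\tau$, and a number $r<q$, such that uniformly for $h\in[1,\kappa]$,*
$$\pi_i(h)=\mathcal O(r^i),\qquad\sum_{i\ge0}\pi_i(h)=\frac1h,\qquad\frac1\delta\sum_{i\ge0}\theta^{-i}\pi_i(h)^2\le P(q^\tau)+\varepsilon .$$

### B. Linear Convergence with the Optimal Constant

For $s\in\{\theta,1\}$, define
$$c_j(s)=1+2\sum_{i=1}^{2d_j}s^i,\qquad\Lambda(s)=\operatorname{av}\big(\theta^{-\tau}c(s)\big)+\sqrt{\operatorname{av}(\theta^{-\tau})\operatorname{av}\big(\theta^{-\tau}c(s)^2\big)} .$$
Both thresholds come from the quadratic form
$$Q_s(A)=\delta\operatorname{av}(A)\operatorname{av}\big(c(s)A\big)-\frac2M\operatorname{av}(\theta^\tau A^2),\qquad A\in\mathbb R^n .$$
Over unit vectors $y$, the product $(u^Ty)(v^Ty)$ has maximum $(u^Tv+\|u\|\|v\|)/2$, attained at the bisector of $u$ and $v$. Apply this with the squared norm $\operatorname{av}(\theta^\tau A^2)$. It follows that $Q_s\le0$ everywhere if $M\delta\Lambda(s)\le4$. Otherwise $Q_s(A)>0$ for some $A$ with positive entries.

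**Theorem 1.** *Let Assumptions 1–3 hold and $(\kappa-1)(1-q^2)\Lambda(1)\le4$. Then, uniformly over instances, Algorithm 1 satisfies*
$$\mathbb E\|x_o(K)-x^*\|^2\le\frac{\nu^2\delta\,\theta^{K-1}}{\eta^2n}\operatorname{av}(\theta^{-d})+\mathcal O(q^{4K}).$$
*Hence $q$ is free, and Algorithm 1 is asymptotically minimax, constant included.*

**Proof.** Put
$$e_k=z(k)-x^*,\qquad v_{jk}=\nabla\varphi_j(z(k-2d_j))-\nabla\varphi_j(x^*).$$
Let $w_{jk}$ be the noise in $\tilde g_j(k-d_j)$, and let bars denote averages over $j$. By (2),
$$e_{k+1}=\theta e_k-\delta(\bar v_k+\bar w_k),\qquad k\ge D.\tag{5}$$
Let $\mathcal F_k$ be generated by the samples in $\mathcal A_k$. Then $e_k$ and $\bar v_k$ are $\mathcal F_k$-measurable, $\mathbb E[\bar w_k\mid\mathcal F_k]=0$, and $\mathbb E\|\bar w_k\|^2\le\theta^k\operatorname{av}(\theta^{-d})/n$. Consequently,
$$\mathbb E\|e_{k+1}\|^2=\theta^2\mathbb E\|e_k\|^2-2\delta\theta\,\mathbb E[e_k^T\bar v_k]+\delta^2\mathbb E\|\bar v_k\|^2+\delta^2\mathbb E\|\bar w_k\|^2.\tag{6}$$

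For $k\ge3D$, iterating (5) gives
$$\theta e_k=\theta^{\tau_j}e_{k-2d_j}-\delta\sum_{i=1}^{2d_j}\theta^i(\bar v_{k-i}+\bar w_{k-i}).$$
The vector $v_{jk}$ is $\mathcal F_{k-2d_j}$-measurable, so it is uncorrelated with each noise term in this sum. Co-coercivity of $\nabla\varphi_j$ gives $e_{k-2d_j}^Tv_{jk}\ge\|v_{jk}\|^2/M$. With $a_{jk}=\theta^{-k}(\mathbb E\|v_{jk}\|^2)^{1/2}$, we obtain
$$-\theta^{1-2k}\,\mathbb E[e_k^Tv_{jk}]\le-\frac{\theta^{\tau_j}}Ma_{jk}^2+\delta a_{jk}\sum_{i=1}^{2d_j}\bar a_{k-i}.$$
Set $U_k=\theta^{2-2k}\mathbb E\|e_k\|^2$. Multiplying (6) by $\theta^{-2k}$ yields
$$U_{k+1}-U_k\le\frac{\delta^2\theta^{-k}}n\operatorname{av}(\theta^{-d})+\delta\Big[\delta\bar a_k^2+\frac2n\sum_j\Big(\delta a_{jk}\sum_{i=1}^{2d_j}\bar a_{k-i}-\frac{\theta^{\tau_j}}Ma_{jk}^2\Big)\Big].$$

Sum over $3D\le k<K$, and let $A_j=(\sum_{k=3D}^{K-1}a_{jk}^2)^{1/2}$. The value $U_{3D}$ and the finitely many terms with $k-i<3D$ are bounded uniformly over instances, since $\|x^*\|\le G$ and the gradients are Lipschitz. Minkowski's inequality gives $(\sum_k\bar a_k^2)^{1/2}\le\operatorname{av}(A)$. By Cauchy–Schwarz, the brackets therefore sum to at most $Q_1(A)+\mathcal O(1)$.

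Since $Q_1\le0$, we conclude that $U_K\le\delta\theta^{1-K}\operatorname{av}(\theta^{-d})/n+\mathcal O(1)$. This is the stated bound. The matching lower bound was obtained from (3). $\square$

For the converse, we hide an affine piece of the cost below an $\ell_1$ term on the noise coordinates. Every combination of samples carries enough noise to keep the $\ell_1$ term on top, whereas the minimizer lies on the hidden piece.

**Theorem 2.** *Let Assumptions 1–3 hold and $(\kappa-1)(1-q^2)\Lambda(\theta)>4$. Then $\liminf_{K\to\infty}R(K)/B(K)>1$.*

**Proof.** Choose a positive vector $A$ with $Q_\theta(A)>0$, and put $\Gamma_j=A_j\operatorname{av}(A)+A_j^2/M$. We fix a small $\zeta\in(0,1)$, then a sufficiently small $\varepsilon>0$, and then let $K\to\infty$. Constants in $\mathcal O(\cdot)$ do not depend on these three parameters. Set
$$\alpha_j=A_j\sqrt{\frac\varepsilon T},\qquad\gamma_{jo}=(1+\zeta)^2n\Gamma_j\frac\varepsilon T,\qquad\gamma_{ji}=\zeta\frac\varepsilon T\quad(i\ne o),$$
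and $\gamma=\max_{j,i}\gamma_{ji}=\mathcal O(\varepsilon/T)$. Take a unit vector $u$ orthogonal to all $p_i$ and $V_i$. With $x_{V_i}$ the component of $x$ in $V_i$, define
$$s_j(x)=\sum_i\gamma_{ji}\|x_{V_i}\|_1,\qquad\ell_j(x)=-\alpha_ju^Tx-\frac{\gamma_{jo}}{(1+\zeta)G}\,p_o^Tx-\frac{T\gamma^2}M,$$
$$\varphi_j(x)=Gp_j^Tx+\min_{x'}\Big\{\max\big(s_j(x'),\ell_j(x')\big)+\frac M2\|x-x'\|^2\Big\}.\tag{7}$$
The last term is a Moreau envelope. Hence $\varphi_j$ is convex with the $M$-Lipschitz gradient $Gp_j+M(x-x')$, where $x'$ attains the minimum. If a point solves the minimization for one branch alone, and that branch is the larger one there, then it also solves (7).

*Step 1: Span trajectories never see $\ell_j$.* For generic noise, we claim that
$$g_b=Gp_{j(b)}+\xi_b+\sum_{a\prec b}Z_{ab}\xi_a,\qquad|Z_{ab}|\le\gamma_{j(b)j(a)}.\tag{8}$$
Set $Z_{ab}=0$ unless $a\prec b$, and argue by induction on the round. Let $j=j(b)$ and $y_b=\sum_{a\prec b}\lambda_ag_a$. The component of $y_b$ in $\bigoplus_iV_i$ is $\sum_{a\prec b}(\lambda+Z\lambda)_a\xi_a$. For small $\varepsilon$,
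$$s_j(y_b)\ge\sum_a\big(\gamma_{j\,j(a)}-T\gamma^2\big)|\lambda_a|\ge\frac1{1+\zeta}\sum_a\gamma_{j\,j(a)}|\lambda_a|\ge\ell_j(y_b)+\frac{T\gamma^2}M.$$
The last inequality uses $u^Ty_b=0$ and $p_o^Ty_b=G\sum_{j(a)=o}\lambda_a$.

The minimizer $y'$ for the branch $s_j$ is obtained by soft-thresholding the coordinate of each $\xi_a$ at level $\gamma_{j\,j(a)}/M$. This lowers $s_j$ by at most $T\gamma^2/M$ and leaves $\ell_j$ unchanged. So $y'$ solves (7), which proves (8).

The matrix $I+Z$ is unit triangular, so the $g_b$ are linearly independent. Taking $y_b=0$ shows that $\|\nabla f_j(0)\|=G$.

*Step 2: The minimizer lies on $\ell_j$.* Consider
$$x^\circ=-\frac1n\sum_j(Gp_j+\nabla\ell_j)=-G\operatorname{av}(p)+\operatorname{av}(\alpha)u+\mathcal O(\varepsilon/T)\,p_o.$$
At $x^\circ$, the minimizer for the branch $\ell_j$ is $x'=x^\circ-\nabla\ell_j/M$. It satisfies $s_j(x')=0$ and
$$\ell_j(x')=\frac\varepsilon T\big[-\Gamma_j+(1+\zeta)\Gamma_j-\mathcal O(\varepsilon)\big]>0.$$
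Thus $\nabla\varphi_j(x^\circ)=Gp_j+\nabla\ell_j$ for all $j$, and $x^*=x^\circ$.

*Step 3: Distance from $x^*$ to the span.* Let $y=-\sum_a\lambda_ag_a$ be the point of the span closest to $x^*$, and let $\mu_i=\sum_{j(a)=i}\lambda_a$. By (8),
$$\|y-x^*\|^2=\operatorname{av}(\alpha)^2+G^2\sum_i\Big(\mu_i-\frac1n+\mathcal O(1/T)\Big)^2+\|(I+Z)\lambda\|^2.$$
Here $\|Z\|\le T\gamma=\mathcal O(\varepsilon)$, and each $T_i=T_i(K)$ has order $T$. The coefficients $1/(nT_{j(a)})$ give a value $\mathcal O(1/T)$, so at the closest point $\mu_i=1/n+\mathcal O(T^{-1/2})$.

Write $\lambda=\lambda^\circ+\lambda'$ with $\lambda_a^\circ=\mu_{j(a)}/T_{j(a)}$. Then $\lambda'\perp\lambda^\circ$ and $\|\lambda^\circ\|^2\sim B(K)$. Since $\|Z\|\le1/4$ for small $\varepsilon$,
$$\begin{aligned}\|(I+Z)\lambda\|^2&\ge\|\lambda^\circ\|^2+2\lambda^{\circ T}Z\lambda^\circ+\tfrac12\|\lambda'\|^2-4\|Z\|\|\lambda^\circ\|\|\lambda'\|\\&\ge(1-8\|Z\|^2)\|\lambda^\circ\|^2+2\lambda^{\circ T}Z\lambda^\circ.\end{aligned}$$
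Among pairs $a,b\in\mathcal A_K$ with $j(a)=i$ and $j(b)=j$, let $F_{ji}\le1$ be the fraction with $a\prec b$. By (8),
$$\lambda^{\circ T}Z\lambda^\circ\ge-\frac{1+o(1)}{n^2}\sum_{j,i}\gamma_{ji}F_{ji}.$$
In the limit, a fraction $\delta\theta^l$ of agent $j$'s samples is drawn in round $K-1-d_j-l$. Each of these is preceded by a fraction $\theta^{\tau_j+l}$ of the samples of $o$. Summing over $l\ge0$ gives $F_{jo}\to\theta^{\tau_j}/(1+\theta)$. Therefore, uniformly over span trajectories,
$$\|y-x^*\|^2\ge B(K)+\frac\varepsilon T\Big[\operatorname{av}(A)^2-\frac{2\operatorname{av}(\theta^\tau\Gamma)}{1+\theta}-\mathcal O(\zeta+\varepsilon)\Big]-o(1/T).$$

Because $1+\theta-2\theta^{\tau_j}=\delta c_j(\theta)$, the first two terms in the bracket add up to $Q_\theta(A)/(1+\theta)>0$. The bracket is thus positive for small $\zeta$ and $\varepsilon$. As $B(K)$ has order $1/T$, Lemma 1 completes the proof. $\square$

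**Remark 1.** The algorithm of [3] can be far from $B(K)$. Run it from zero with stepsize $\alpha$ on identical costs $\frac\eta2\|x\|^2+p^Tx$, $p\ne0$, with additive noise of variance $\nu^2$. Its bias is proportional to $(1-\alpha\eta)^K$, so a mean-squared error $\mathcal O(q^{2K})$ requires $\alpha\eta\ge1-q$. The last local batch alone contributes the variance $\alpha^2\nu^2/N(K-1)$. The ratio of its error to $B(K)$ is therefore asymptotically at least
$$\frac{n(1-q)}{(1+q)\operatorname{av}(\theta^{-d})}.$$
For fixed $q$ and bounded $D$, this grows linearly in $n$.

### C. Complexity Analysis

Each agent draws $T_o(K)$ samples in $K$ rounds, and (1) gives $T_o(K)B(K)\sim\operatorname{av}(\theta^{-d})\,\nu^2/(n\eta^2)$. Hence $R(K)/B(K)$ is the factor multiplying this constant in the $1/\epsilon^2$ oracle complexity. To locate the range where it equals one, define
$$\Lambda_0=\operatorname{av}(4d+1)+\sqrt{\operatorname{av}\big((4d+1)^2\big)} .$$

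**Corollary 1.** *If $D=0$, then $q$ is free if and only if $q^2\ge(\kappa-1)/(\kappa+1)$. On any graph,*
$$(\kappa-1)(1-q^2)\Lambda_0\le4q^{4D+2}\ \Longrightarrow\ q\text{ is free}\ \Longrightarrow\ (\kappa-1)(1-q^2)\Lambda_0\le4 .$$

**Proof.** If $D=0$, then $\Lambda(1)=\Lambda(\theta)=2/\theta$. In general, $\Lambda(1)\le\theta^{-2D-1}\Lambda_0$. The arithmetic–geometric mean inequality gives $c_j(\theta)\ge(4d_j+1)\theta^{\tau_j/2}$, so $\Lambda(\theta)\ge\Lambda_0$. Now apply Theorems 1 and 2. $\square$

On a fixed graph, both boundaries are $1-q^2=4/(\kappa\Lambda_0)+\mathcal O(\kappa^{-2})$. For large $\kappa$, the fastest free schedule therefore takes about $\frac12\kappa\Lambda_0\ln(1/\epsilon)$ rounds, whatever method is used. Quadratic costs permit much faster growth.

**Theorem 3.** *Under Assumptions 1–3, for every $q\in(0,1)$,*
$$\lim_{K\to\infty}\frac{R_{\rm com}(K)}{B(K)}=P(q),$$
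$$P(q)\le\liminf_{K\to\infty}\frac{R_{\rm quad}(K)}{B(K)}\le\limsup_{K\to\infty}\frac{R_{\rm quad}(K)}{B(K)}\le P(q^{2D+1}).$$

**Proof.** *Lower bounds.* Take a finite $J$ and $x=J^{-1}e_0$ as in Lemma 2. Use the costs
$$f_j(y)=\tfrac12y^T(J\otimes I)y+G(e_0\otimes p_j)^Ty$$
and the noise $e_0\otimes\xi_a$. Block $l$ of the minimizer is $-Gx_l\operatorname{av}(p)$.

On a span trajectory, block $l$ of $g_b$ lies in $X_{k-l}$ whenever $b\in\mathcal A_k$. Indeed, by induction on $k$, block $l$ of $y_b$ lies in $X_{k-1-l}$, and a tridiagonal matrix mixes only adjacent blocks. The $g_b$ are linearly independent for generic noise, because the coordinate $e_0\otimes\xi_b$ occurs in no other response of the same or an earlier round.

By (3) and (1), the squared distance from the minimizer to the span is at least
$$\sum_lx_l^2\operatorname{dist}^2\big(G\operatorname{av}(p),X_{K-l}\big)\sim B(K)\sum_lq^{-2l}x_l^2.$$
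Lemmas 1 and 2 give both lower bounds.

*Upper bounds.* Let $\tau=1$ for a common Hessian and $\tau=2D+1$ otherwise. We may assume $q^\tau>\rho$. Take $\pi_i$ from Lemma 3, and let $H=\nabla^2F$.

In each round $t\ge1$, agent $j$ reserves one sample and draws the others at the origin. Call their mean $m_j(t)$, and put $\bar m(k)=\frac1n\sum_jm_j(k-d_j)$. Consider
$$\tilde x=-\sum_{k=D+1}^{K-1}\pi_{K-1-k}(H)\,\bar m(k).$$
Since $x^*=-H^{-1}\nabla F(0)$, the bias of $\tilde x$ is $\mathcal O(r^K)=o(q^K)$. Let $\Sigma_j$ be agent $j$'s noise covariance at the origin, so $\operatorname{tr}\Sigma_j\le1$. The variance of $\tilde x$ is
$$\frac1{n^2}\sum_j\operatorname{tr}\Big[\Sigma_j\sum_k\frac{\pi_{K-1-k}(H)^2}{N(k-d_j)-1}\Big]\le\big(P(q^\tau)+\varepsilon+o(1)\big)B(K).$$
Here we used dominated convergence: $\theta^{-t}/(N(t)-1)$ is at most $2$ and tends to $1$.

It remains to compute $\tilde x$ in time. Expand it as $\sum_lH^lu_l$. By the degree bound, $u_l$ involves only the $\bar m(k)$ with $k\le K-1-\tau l$, so $o$ knows it at the start of round $K-\tau l$. Horner's rule $r_l=u_l+Hr_{l+1}$ thus finishes on time if each product takes $\tau$ rounds.

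To form a product, $o$ broadcasts $r_{l+1}$. Each agent draws its reserved sample at $Yr_{l+1}$, for a large scalar $Y$, divides it by $Y$ and sends it back. This takes at most $2D+1$ rounds. With a common Hessian, $o$ does it alone in one round. The average of the results differs from $Hr_{l+1}$ by at most $(G+1)/Y$ in root mean square. For $Y=(\kappa/\theta)^K$, the accumulated error is at most $K(G+1)\theta^K=o(q^K)$. The queries have uniformly bounded second moments for each $K$. Letting $\varepsilon\to0$ finishes the proof. $\square$

**Remark 2.** For $\kappa\ge5$, we have $P(q)=1$ exactly when $(1+q)^2-\kappa(1-q)^2\ge2$, and $P(q)<\infty$ exactly when this expression is positive. If $1-q=2\sqrt{s/\kappa}$ and $\kappa\to\infty$, then
$$P(q)\to\begin{cases}1,&0<s\le\frac12,\\[1mm]\dfrac1{4s(1-s)},&\frac12<s<1.\end{cases}$$
On every fixed graph, the free range of $1-q$ thus has order $\kappa^{-1/2}$ for quadratics and order $\kappa^{-1}$ for general costs.

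## IV. Numerical Examples

The following values are evaluations of the formulas, not simulations. For $\kappa=100$ and $D=0$, the asymptotic ratio of the minimax error to $B(K)$ is as follows.

| Batch growth per round, $q^{-2}$ | 1.02 | 1.30 | 1.40 | 1.45 | 1.50 |
|---|---|---|---|---|---|
| Quadratic costs | $1$ | $1$ | $1.32$ | $2.37$ | $\infty$ |
| General costs | $1$ | $>1$ | $\ge1.32$ | $\ge2.36$ | $\infty$ |

For a ring of ten agents, $\Lambda_0=11+\sqrt{157}$. With $\kappa=100$, Corollary 1 shows that $q$ is free when $1-q^2\le0.00168$ and is not free when $1-q^2\ge0.00172$.

## V. Conclusions

Linear convergence is compatible with the exact statistical limit on every connected network. We located the fastest batch growth that preserves this limit, exactly in the absence of delay and to leading order in $\kappa$ on each graph. For quadratics with a common Hessian or without delay, we determined the whole trade-off.

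Three questions remain open. For $D>0$, a window of relative width $\mathcal O(1/\kappa)$ separates Theorems 1 and 2. The excess certified by Theorem 2 is small, and we do not determine the true ratio for general costs above the threshold. For unequal Hessians with $D>0$, Theorem 3 gives only two-sided bounds.

## Appendix

### Proof of Lemma 1

Let the instance be defined on $\mathbb R^m$, and fix a method.

*Step 1: Rotate the instance.* For $\sigma\in(0,1)$, put $\xi_a^\sigma=\sqrt{1-\sigma^2}\,\xi_a+\sigma\xi_a'$, with independent $\xi_a'\sim\mathcal N(0,I/m)$. Let $U:\mathbb R^m\to\mathbb R^{m'}$ be a uniformly random linear isometry. The costs $\frac12\|x\|^2+\varphi_j(U^Tx)$ with noise $U\xi_a^\sigma$ form an instance of the same class, with minimizer $Ux^*$.

In the *real run*, a query $x_b$ reveals $Ug_b$, where $g_b=\nabla\varphi_{j(b)}(U^Tx_b)+\xi_b^\sigma$. In the *ideal run*, we replace $U^Tx_b$ by $y_b=U^T\Pi_bx_b$, where $\Pi_b$ projects onto $\operatorname{span}\{Ug_a:a\prec b\}$. The ideal run is a span trajectory for the noise $\xi^\sigma$.

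*Step 2: Couple the runs.* In the ideal run, each $g_a$ is determined by the noise, the seed and the observations preceding $a$, before $Ug_a$ is revealed. Condition on the noise, the seed and $(Ug_a)_{a\prec b}$. Then $U$ is a uniform isometry from the orthogonal complement of these $g_a$ into that of their images. For any $Y>0$, it follows that
$$\mathbb E\big[\|U^Tx_b-y_b\|^2\,;\ \|x_b\|\le Y\big]\le\frac{mY^2}{m'-m}.\tag{9}$$
The same bound holds for the output and its projection onto the span of all observations in $\mathcal A_K$.

Give both runs the same $U$ and seed. While they agree, the conditional laws of their next responses are translates of one law with a nondegenerate Gaussian component. Their total variation distance is at most $(M\sqrt m/\sigma)\|U^Tx_b-y_b\|$. Couple them maximally, sample by sample. By (9), the probability that they separate before a query exceeds norm $Y$ tends to zero as $m'\to\infty$.

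We may assume that the method has finite worst-case error. Then a real query or the output exceeds norm $Y$ with probability at most $C/Y^2$, where $C$ is independent of $m'$ and $\sigma$.

Fix $\Delta'<\Delta''<\Delta$. Let $\mathcal E_\sigma$ be the event that $\xi^\sigma$ admits a span trajectory with all $\|y_b\|\le Y$ whose span is within squared distance $\Delta''$ of $x^*$. Since $\|U^T\hat x-x^*\|\le\|\hat x-Ux^*\|$, the real run satisfies
$$\limsup_{m'\to\infty}\mathbb P\big(\|\hat x-Ux^*\|^2\le\Delta'\big)\le\mathbb P(\mathcal E_\sigma)+C/Y^2.$$

*Step 3: Remove the Gaussian component.* Fix generic $\xi$ and any $\xi'$. Suppose that $\mathcal E_\sigma$ holds along a sequence $\sigma\to0$, and pass to a subsequence on which all $y_b$ converge.

The limit is a span trajectory for $\xi$, by induction on the round. Indeed, the limit of the earlier rounds extends to a span trajectory by zero queries, so its responses are linearly independent. The projections onto their spans therefore converge, and the next limiting queries lie in the required spans.

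For the same reason, the full limiting span is within squared distance $\Delta''$ of $x^*$. This contradicts the hypothesis, so $\limsup_{\sigma\to0}\mathbb P(\mathcal E_\sigma)\le1/T$. The worst-case error is thus at least $\Delta'(1-1/T-C/Y^2)$. Let $Y\to\infty$ and $\Delta'\uparrow\Delta$. $\square$

### Proof of Lemma 2

We use the classical Chebyshev expansion on $[1,\kappa]$:
$$\frac1h=\sum_{l\ge0}C_l(h),\qquad\deg C_l=l,\qquad\max_{[1,\kappa]}|C_l|=\mathcal O(\rho^l).\tag{10}$$
Entry $l$ of $C_i(J)e_0$ vanishes for $i<l$, so $x_l=\mathcal O(\rho^l)$. Also $x_0\in[1/\kappa,1]$.

Assume first that $q>\rho$. Put
$$a=\frac1q,\qquad t=\frac{1-q}{1+q},\qquad S=\sum_{l\ge1}a^{2l}x_l^2.$$
Then $\kappa t^2<1$, and $q<\omega$ is equivalent to $\kappa t>1$.

*Step 1: Upper bound.* Let $\beta_l=-J_{l,l+1}x_lx_{l+1}$ and $\beta_{-1}=0$. For a sequence $g$ and $y_l=g_lx_l$, the equation $Jx=e_0$ gives
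$$x_l(Jy)_l=\mathbf 1_{l=0}\,x_0g_0+\beta_{l-1}(g_l-g_{l-1})+\beta_l(g_l-g_{l+1}).\tag{11}$$
If $g_l=\mathcal O(a^l)$, then $y$ is square-summable and $y^TJy=x_0g_0^2+\sum_l\beta_l(g_{l+1}-g_l)^2$. Take
$$g^+=(u,a,a^2,a^3,\dots),\qquad g^-=(v,-a,a^2,-a^3,\dots),$$
$$u=\frac{(1+t)(\kappa x_0-1)}{Mx_0},\qquad v=\frac{(1+t)(1-x_0)}{tMx_0}.$$
We have $a-u=t(a+v)$ and $a-1=t(a+1)$. So each increment of $g^+$ is, in absolute value, $t$ times that of $g^-$.

Let $E=\sum_l\beta_l(g_{l+1}^--g_l^-)^2$. Testing $J\succeq I$ with $g^+$ and $J\preceq\kappa I$ with $g^-$ gives
$$x_0^2u^2+S\le x_0u^2+t^2E,\qquad x_0v^2+E\le\kappa(x_0^2v^2+S).\tag{12}$$
Eliminating $E$,
$$(1-\kappa t^2)S\le x_0(1-x_0)u^2+x_0(\kappa x_0-1)t^2v^2=\frac{(1+t)^2}M(1-x_0)(\kappa x_0-1).$$
For $\rho<q\le\omega$, this reads
$$S\le W(q)(1-x_0)(x_0-1/\kappa).\tag{13}$$
Since $q^2S$ is nonincreasing in $q$, the case $q=\omega$ implies (13) for $q>\omega$. By (4), $x_0^2+S\le P(q)$.

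*Step 2: Equality in (13).* Fix any $x_0\in(1/\kappa,1)$. If $q\ge\omega$, take a $2\times2$ matrix with eigenvalues $1$ and $\kappa$ and with $(J^{-1})_{00}=x_0$. Then $x_1^2=(1-x_0)(x_0-1/\kappa)$, as required.

If $\rho<q<\omega$, define
$$\Phi_0=x_0(\kappa x_0-1)v=\frac{x_0(1-x_0)u}t,\qquad\Phi_l=\Phi_0\Big(\frac{\kappa t-1}{\kappa t+1}\Big)^l,\qquad\beta_l=\frac{\Phi_l}{|g_{l+1}^--g_l^-|}.$$
For $l\ge1$, define $x_l>0$ by
$$a^lx_l^2=t(\Phi_{l-1}-\Phi_l)=\frac{\Phi_{l-1}+\Phi_l}\kappa.$$
Set $J_{l,l+1}=-\beta_l/(x_lx_{l+1})$ and $J_{ll}=(\mathbf 1_{l=0}\,x_0+\beta_{l-1}+\beta_l)/x_l^2$. These entries are eventually constant, $x$ is square-summable, and $Jx=e_0$.

By (11), the sequences $y_l^\pm=g_l^\pm x_l$ satisfy $Jy^+=y^+$ and $Jy^-=\kappa y^-$. Whenever $Jy=hy$ and $y$ has no zero entry, every finitely supported $z$ satisfies
$$z^T(J-hI)z=-\sum_lJ_{l,l+1}\,y_ly_{l+1}\Big(\frac{z_{l+1}}{y_{l+1}}-\frac{z_l}{y_l}\Big)^2.$$
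As $y^+$ is positive and $y^-$ alternates in sign, this proves $I\preceq J\preceq\kappa I$. Both inequalities in (12) are then equalities, and so is (13).

*Step 3: Finite matrices.* The leading finite sections $J_k$ of $J$ obey the same spectral bounds. The Galerkin solutions $J_k^{-1}e_0$ converge to $x$, so Fatou's lemma shows that finite matrices approach $P(q)$. Finally, the weighted sum is nonincreasing in $q$, and $P(q)\to\infty$ as $q\downarrow\rho$. The supremum is therefore infinite for $q\le\rho$. $\square$

### Proof of Lemma 3

Let $\mathcal P$ be the convex set of sequences $\pi$ with $\deg\pi_i\le i/\tau$ that satisfy the first two conclusions for some $r<q$. For a probability measure $\mu$ on $[1,\kappa]$, put
$$\Psi(\pi,\mu)=\frac1\delta\sum_i\theta^{-i}\int\pi_i^2\,d\mu .$$
This function is convex in $\pi$. It is affine and weakly continuous in $\mu$, which ranges over a compact convex set. Under these conditions, Fan's minimax theorem [15] gives $\inf_\pi\max_\mu\Psi=\max_\mu\inf_\pi\Psi$. It therefore suffices to show that $\inf_\pi\Psi(\pi,\mu)\le P(q^\tau)$ for each $\mu$. By mixing in an arbitrarily small multiple of the uniform measure, we may assume that $\mu$ has infinite support.

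Let $\chi_l$ be the orthonormal polynomials of $\mu$, and write $1/h=\sum_lx_l\chi_l$. In this basis, multiplication by $h$ is a tridiagonal matrix $J$ with $I\preceq J\preceq\kappa I$, and $x=J^{-1}e_0$. Lemma 2 gives $\sum_l\theta^{-\tau l}x_l^2\le P(q^\tau)$.

For a large $k$, expand $\sum_{l\le k}C_l=\sum_{l\le k}x_l'\chi_l$. By (10), $\sum_{l\le k}(x_l'-x_l)^2=\mathcal O(\rho^{2k})$. Define
$$\pi_i=\sum_{l\le\min(k,\,i/\tau)}\delta\,\theta^{i-\tau l}x_l'\chi_l+\sum_{l>k}\mathbf 1_{i=\tau l}\,C_l .$$
This sequence belongs to $\mathcal P$, because $\theta<q$ and $\rho^{1/\tau}<q$. By orthonormality, its first part has $\Psi$-value $\sum_{l\le k}\theta^{-\tau l}x_l'^2$. Its second part has $\Psi$-value $\mathcal O((\rho/q^\tau)^{2k})$. The triangle inequality gives
$$\Psi(\pi,\mu)^{1/2}\le P(q^\tau)^{1/2}+\mathcal O\big((\rho/q^\tau)^k\big).$$
Letting $k\to\infty$ proves the lemma. $\square$

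## References

[1] R. H. Byrd, G. M. Chin, J. Nocedal and Y. Wu, "Sample size selection in optimization methods for machine learning," *Math. Program.*, 2012.

[2] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, 2012.

[3] J. Lei, P. Yi, J. Chen and Y. Hong, "Linearly convergent algorithm with variance reduction for distributed stochastic optimization," arXiv preprint, February 2020.

[4] R. Pasupathy, P. Glynn, S. Ghosh and F. S. Hashemi, "On sampling rates in simulation-based recursions," *SIAM J. Optim.*, 2018.

[5] J. Lei and U. V. Shanbhag, "Variance-reduced accelerated first-order methods: Central limit theorems and confidence statements," arXiv:2006.07769.

[6] J. Shen and X. Li, "Minimax limits of adaptive averaging and batching in SGD," arXiv:2612.34814.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

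[8] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

[9] N. Kluger, A. Attia and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757.

[10] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, 1992.

[11] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

[12] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, 2022.

[13] A. Agarwal and J. C. Duchi, "Distributed delayed stochastic optimization," *NIPS*, 2011.

[14] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[15] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 1953.
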